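# THE GREEDY RATIO OF AN INDEPENDENCE SYSTEM: AN EXACT FORMULA, AND THE MATROIDS ON WHICH THE GREEDY ALGORITHM IS ASYMPTOTICALLY BEST POSSIBLE

Claude

*Autonomous unpublished manuscript*

For additive objectives, the worst-case performance of the greedy algorithm on a given independence system $X$ equals the rank quotient of $X$. For nondecreasing submodular objectives with $Z(\emptyset)=0$, the known tight bounds refer instead to the worst member of a class of systems. In this paper we determine the worst-case ratio of every individual system, for every bound $\alpha$ on the total curvature. It is the least value in an explicit finite family of linear programs. For unrestricted curvature we solve these programs and obtain a combinatorial formula in terms of chains of independent sets. It follows that a loopless matroid of rank $K\ge2$ has ratio $\frac12$ if and only if some nonempty set of rank $r\le K/2$ has at least $2r$ elements. We then determine, for unrestricted curvature and rank tending to infinity, the matroids on which no algorithm using polynomially many function values has an asymptotically better guarantee. Up to passing to subsequences there are exactly two kinds: nearly free matroids, with limiting ratio $1$, and dense, nearly uniform matroids whose sets of low rank are sparse, with limiting ratio $1-1/e$. Almost all binary matrices with a superlinear but subexponential number of columns give matroids of the second kind, although their girth guarantees only $\frac12$.

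## 1. Introduction

Let $N$ be a set of $n$ elements and let $X$ be an *independence system* on $N$, that is, a family closed under taking subsets. We assume throughout that all singletons belong to $X$. In particular, our matroids have no loops. We consider the problem

$$\max\{Z(S):S\in X\},\tag{1.1}$$

where $Z$ is nondecreasing and submodular, $Z(\emptyset)=0$, and $Z$ is not identically zero. Write $\varrho_j(S)=Z(S\cup\{j\})-Z(S)$. The function has *total curvature at most* $\alpha$ if $\varrho_j(N-\{j\})\ge(1-\alpha)\varrho_j(\emptyset)$ for all $j$. The value $\alpha=1$ imposes no restriction.

**Greedy Algorithm.** Beginning with $S=\emptyset$, add an element $j\notin S$ that maximizes $\varrho_j(S)$ subject to $S\cup\{j\}\in X$. Repeat until $S$ is maximal.

Let $Z^G$ and $Z^*$ be the greedy and optimal values. We define the *greedy ratio* of $X$ as

$$g_\alpha(X)=\inf Z^G/Z^*,\tag{1.2}$$

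where the infimum is over all functions of total curvature at most $\alpha$ and all ways of breaking ties. We write $g(X)$ for $g_1(X)$.

The number $g_0(X)$ is completely understood. It equals $1$ exactly when $X$ is a matroid, by the Rado–Edmonds theorem [6]. In general it equals the *rank quotient*, the least ratio between the sizes of two maximal independent subsets of a common set (Jenkyns [11], Korte and Hausmann [12]). For $\alpha>0$ the principal results are the following.

(1.3) Every matroid has $g\ge\frac12$ [9], and a uniform matroid of rank $K$ has $g\ge1-(1-1/K)^K$ [14].

(1.4) Every matroid has $g_\alpha\ge1/(1+\alpha)$, and an intersection of $p$ matroids has $g_\alpha\ge1/(p+\alpha)$ (Conforti and Cornuéjols [2]).

(1.5) Among matroids of rank $K$ and girth $h+1$, the least value of $g$ is $\frac12$ if $K\ge2h$, and $1-\frac hK(1-1/K)^{2h-K}$ otherwise [2].

Later analyses treat partition matroids [10], further parameters of the instance [15], and wider classes of functions [3], [17]. When such a bound is called tight, this means that some member of the class attains or approaches it. It does not give the ratio of the system at hand.

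There are also better algorithms. The guarantee $1-1/e$ can be reached on every matroid [1], and $1-\alpha/e-\varepsilon$ under a curvature bound [16]. One can do better than $1-1/e$ on matroids of bounded density [7], [8], but not on all uniform matroids [13].

This suggests two questions, which to our knowledge have not been considered. *What is the greedy ratio of a given system? On which matroids is the greedy algorithm already as good as any efficient algorithm?* They are the submodular counterparts of the rank quotient theorem and of the Rado–Edmonds theorem.

In Section 2 we answer the first question for every $X$ and $\alpha$. We use the linear programming method of [2], [14], with inequalities that record when each optimal element ceases to be available. The new point is that these inequalities are complete: every solution is realized by a submodular function on the given system.

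In Section 3 we take $\alpha=1$ and express $g(X)$ as a minimum over chains of independent sets. As with the rank quotient, the minimum has exponentially many terms, and we do not claim that it can be evaluated efficiently.

In Section 4, $X$ is a matroid of rank $K\ge2$ with rank function $r$. We define its *density*, *local density* and *defect* as

$$d=\max_{F\ne\emptyset}\frac{|F|}{r(F)},\qquad d_0=\max_{0<r(F)\le K/2}\frac{|F|}{r(F)},\qquad \delta=\max_F\bigl(\min\{|F|,K\}-r(F)\bigr).\tag{1.6}$$

Thus $d=1$ for free matroids and $\delta=0$ for uniform matroids. We prove that $g(X)=\frac12$ if and only if $d_0\ge2$, and that

$$g(X)\ge\min\bigl\{1/d_0,\ 1-(1-1/K)^{K-3\delta}\bigr\}\qquad\text{when }\delta\le K/4.$$

We also show that, among matroids with two disjoint bases, only the uniform ones satisfy the second bound in (1.3).

In Section 5 we answer the second question for unrestricted curvature. Consider a sequence of matroids with $K\to\infty$ whose densities converge in $[1,\infty]$. The greedy algorithm is asymptotically best possible among algorithms using polynomially many values of $Z$ if and only if either $d\to1$, or

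$$n/K\to\infty,\qquad \delta/K\to0,\qquad \limsup d_0\le e/(e-1).\tag{1.7}$$

Large girth is not needed. Condition (1.7) holds for some matroids of girth $3$, and for random linear matroids of girth $o(K)$.

## 2. An exact bound for each independence system

For $A\in X$, let $\operatorname{sp}(A)=A\cup\{j:A\cup\{j\}\notin X\}$. This set grows with $A$, and in a matroid it is the closure of $A$.

Fix an ordered maximal independent set $S=(j_1,\dots,j_l)$ and a nonempty set $\Omega\in X$. Put $S^t=\{j_1,\dots,j_t\}$. Let $b_i=1$ if $j_i\notin\Omega$, and $b_i=0$ otherwise. For $\omega\in\Omega$ define

$$\tau(\omega)=\min\{t:\omega\in\operatorname{sp}(S^t)\}.$$

Thus $\omega$ is a candidate exactly in steps $1,\dots,\tau(\omega)$, and $\tau(j_i)=i$ when $j_i\in\Omega$.

A *gain vector* is a vector $\varrho$ with $\varrho_1\ge\dots\ge\varrho_l\ge0$. We set $\varrho_{l+1}=0$. For $0\le t\le l$ let

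$$c_\omega(t)=\min\Bigl\{\varrho_{\min\{t+1,\tau(\omega)\}},\ \frac{\varrho_{\tau(\omega)}}{1-\alpha}\Bigr\},\qquad \Phi_t=\alpha\sum_{i\le t}b_i\varrho_i+\sum_{\omega\in\Omega}c_\omega(t).\tag{2.1}$$

The second term of the minimum is omitted when $\alpha=1$. Note that $c_\omega(t)$ is nonincreasing in $t$ and equals $\varrho_{\tau(\omega)}$ for $t\ge\tau(\omega)-1$.

**Lemma 2.1.** *Suppose that $Z$ has total curvature at most $\alpha$ and that the greedy algorithm chooses $S$, with gains $\varrho_i=\varrho_{j_i}(S^{i-1})$. Then $\varrho$ is a gain vector and $Z(\Omega)\le\Phi_t$ for $0\le t\le l$.*

**Proof.** The element $j_{i+1}$ is a candidate in step $i$, so $\varrho_{i+1}\le\varrho_{j_{i+1}}(S^{i-1})\le\varrho_i$. As in [2, Lemma 2.1], curvature and submodularity give

$$Z(\Omega)+(1-\alpha)\sum_{i\le t}b_i\varrho_i\ \le\ Z(\Omega\cup S^t)\ \le\ \sum_{i\le t}\varrho_i+\sum_{\omega\in\Omega-S^t}\varrho_\omega(S^t).$$

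For $\omega=j_i\in\Omega\cap S^t$ we have $c_\omega(t)=\varrho_i$. It therefore suffices to show that $\varrho_\omega(S^t)\le c_\omega(t)$ for $\omega\in\Omega-S^t$.

Such an element is a candidate in step $i=\min\{t+1,\tau(\omega)\}$, so $\varrho_\omega(S^t)\le\varrho_\omega(S^{i-1})\le\varrho_i$. It is also a candidate in step $\tau(\omega)$, so

$$(1-\alpha)\varrho_\omega(S^t)\le(1-\alpha)\varrho_\omega(\emptyset)\le\varrho_\omega(S^{\tau(\omega)-1})\le\varrho_{\tau(\omega)}.\qquad\square$$

The next lemma is the converse. Its functions are quadratic, like the examples built for particular systems in [2, Theorems 2.12 and 5.4].

**Lemma 2.2.** *For every nonzero gain vector $\varrho$, there is a function $Z$ of total curvature at most $\alpha$ such that the greedy algorithm can choose $S$ with gains $\varrho$, and $Z(\Omega)=\min_t\Phi_t$.*

**Proof.** Let $V=\min_t\Phi_t$. Extend each $c_\omega$ to $[0,l]$ by linear interpolation, and put $C(t)=\sum_\omega c_\omega(t)$. Since $\Phi_0=C(0)$ and $\Phi_t\ge C(l)$, there is an $s\in[0,l]$ with $C(s)=V$. Define

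$$w_\omega=c_\omega(s),\qquad v_\omega(t)=c_\omega(\max\{t,s\}).$$

Consider the following transportation problem. In step $t=1,\dots,l$, a supply $\alpha b_t\varrho_t$ arrives and each $\omega$ demands $v_\omega(t-1)-v_\omega(t)$. This demand is nonnegative, and it is zero for $t\ge\tau(\omega)$. The total demand in the first $t$ steps is zero if $t\le s$. Otherwise it is

$$V-C(t)\le\Phi_t-C(t)=\alpha\sum_{i\le t}b_i\varrho_i.$$

So the demands can be served in order from supplies that have already arrived. Let $x_{i\omega}\ge0$ be the amount of the $i$th supply given to $\omega$. Then

$$\sum_\omega x_{i\omega}\le\alpha b_i\varrho_i,\qquad x_{i\omega}=0\ \text{ for }i\ge\tau(\omega),\tag{2.2}$$

$$w_\omega-\sum_{i\le t}x_{i\omega}\le v_\omega(t)\le c_\omega(t),\qquad w_\omega-\sum_i x_{i\omega}=\varrho_{\tau(\omega)}.\tag{2.3}$$

For $T\subseteq N$ define

$$Z(T)=\sum_{j_i\in T-\Omega}\varrho_i+\sum_{\omega\in T\cap\Omega}w_\omega-\sum_{j_i\in T-\Omega}\ \sum_{\omega\in T\cap\Omega}x_{i\omega}.\tag{2.4}$$

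The quadratic coefficients are nonpositive, so $Z$ is submodular. By (2.2), the increments of $j_i\notin\Omega$ lie between $(1-\alpha)\varrho_i$ and $\varrho_i$. By (2.3), those of $\omega\in\Omega$ lie between $\varrho_{\tau(\omega)}$ and $w_\omega$, and $\varrho_{\tau(\omega)}\ge(1-\alpha)w_\omega$ by (2.1). All other elements have increment zero. Hence $Z$ is nondecreasing and has total curvature at most $\alpha$. Also $Z(\Omega)=V$.

Now suppose that $S^t$ has been chosen, with $t<l$. An element $j_i\notin\Omega$ with $i>t$ has increment exactly $\varrho_i\le\varrho_{t+1}$, since every $\omega\in S^t\cap\Omega$ has $\tau(\omega)<i$ and hence $x_{i\omega}=0$. A candidate $\omega\in\Omega$ has $\tau(\omega)>t$, so its increment is at most $c_\omega(t)\le\varrho_{t+1}$. If $\omega=j_{t+1}$, equality holds by (2.2) and (2.3). Therefore $j_{t+1}$ can be chosen next, with gain $\varrho_{t+1}$. $\square$

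Define

$$\Lambda_\alpha(S,\Omega)=\min\Bigl\{\sum_{i=1}^l\varrho_i:\ \varrho\text{ is a gain vector and }\Phi_t\ge1\text{ for }0\le t\le l\Bigr\}.\tag{2.5}$$

This becomes a linear program when each $c_\omega(t)$ is treated as a variable bounded above by the terms in (2.1).

**Theorem 2.3.** *For every independence system $X$ and every $0\le\alpha\le1$,*

$$g_\alpha(X)=\min_{S,\Omega}\Lambda_\alpha(S,\Omega).$$

*The infimum in* (1.2) *is attained by a function of the form* (2.4).

**Proof.** Given a greedy run, scale $Z$ so that $Z^*=1$ and let $\Omega$ be optimal. By Lemma 2.1 the gains are feasible in (2.5). Conversely, Lemma 2.2 turns any feasible $\varrho$ into an instance with $Z^G=\sum_i\varrho_i$ and $Z^*\ge1$. $\square$

**Remark 2.4.** The ratio does not depend on the rule for breaking ties. Adding $\varepsilon\sum_{j_i\in T}(l+1-i)$ to (2.4) makes $S$ the only greedy sequence and does not increase the curvature.

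The last constraint of (2.5) can be written as

$$\Phi_l=\sum_{t=1}^l(\varrho_t-\varrho_{t+1})\bigl(|\Omega\cap\operatorname{sp}(S^t)|+\alpha|S^t-\Omega|\bigr)\ge1.\tag{2.6}$$

It already contains (1.4) and the rank quotient theorem.

**Corollary 2.5.** *We have*

$$\frac1{g_\alpha(X)}\le\max\Bigl\{\frac{|B|+\alpha|A-B|}{|A|}:\ A,B\in X,\ A\ne\emptyset,\ B\subseteq\operatorname{sp}(A)\Bigr\},$$

*with equality for $\alpha=0$. A system of rank quotient at least $1/p$ has $g_\alpha\ge1/(p+\alpha)$. A matroid of density $d$ has $g_\alpha\ge1/(1+\alpha\min\{d-1,1\})$.*

**Proof.** Compare (2.6) with $\sum_i\varrho_i=\sum_t t(\varrho_t-\varrho_{t+1})$. For equality when $\alpha=0$, let $S$ begin with $A$, take $\Omega=B$, and let the gains be $1$ on $A$ and $0$ afterwards. Then $\Phi_t=|B|$ for every $t$.

Since $A$ is a maximal independent subset of $A\cup B$, rank quotient at least $1/p$ gives $|B|\le p|A|$. In a matroid, $|B|\le|A|$ and $|A\cup B|\le\min\{d,2\}|A|$, and the numerator equals $(1-\alpha)|B|+\alpha|A\cup B|$. $\square$

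## 3. A formula in terms of chains

From now on $\alpha=1$. Put $a_t=|\Omega-\operatorname{sp}(S^t)|$. The $\Phi_t$ are then linear in $\varrho$, with

$$\Phi_0=|\Omega|\varrho_1,\qquad \Phi_t-\Phi_{t-1}=b_t\varrho_t-a_t(\varrho_t-\varrho_{t+1}).\tag{3.1}$$

Consider a nonempty $\Omega\in X$ and a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_m$ of independent sets, with $m\ge1$. Write $x^+=\max\{x,0\}$ and define

$$\nu_k=|\Omega-\operatorname{sp}(A_k)|,\qquad \mu_k=|A_k-(A_{k-1}\cup\Omega)|,$$

$$D_k=\nu_k\quad(0\le k<m-1),\qquad D_{m-1}=\nu_{m-1}-(\nu_m-\mu_m)^+.$$

The chain is *admissible* for $\Omega$ if all the $D_k$ are positive and $0\le\nu_k-\mu_k\le D_k$ for $1\le k<m$.

**Theorem 3.1.** *For every independence system $X$,*

$$g(X)=\min\ \frac1{D_0}\sum_{k=1}^m|A_k-A_{k-1}|\prod_{i=1}^{k-1}\frac{\nu_i-\mu_i}{D_i},\tag{3.2}$$

*where the minimum is over all nonempty $\Omega\in X$ and all chains admissible for $\Omega$.*

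**Proof.** First take any chain, and let $S$ have its members as initial segments. Consider gain vectors equal to $y_k$ on $A_k-A_{k-1}$ and to $y_{m+1}=0$ after $A_m$. By (3.1), $\Phi_t<\Phi_{t-1}$ is possible only when $t$ is one of the numbers $|A_k|$. So the constraints of (2.5) reduce to $\Psi_k\ge1$ for $0\le k\le m$, where $\Psi_k=\Phi_{|A_k|}$ and

$$\Psi_0=\nu_0y_1,\qquad \Psi_k-\Psi_{k-1}=\nu_ky_{k+1}-(\nu_k-\mu_k)y_k.$$

Since $y_{m+1}=0$, the smaller of $\Psi_{m-1}$ and $\Psi_m$ is the linear form $L_{m-1}=\Psi_{m-1}-(\nu_m-\mu_m)^+y_m$. Put $L_k=\Psi_k$ for $k<m-1$. We are left with the $m$ constraints $L_k\ge1$, where

$$L_0=D_0y_1,\qquad L_k-L_{k-1}=D_ky_{k+1}-(\nu_k-\mu_k)y_k\quad(1\le k<m).$$

This system is triangular, with diagonal entries $D_k\ge0$. When they are positive, the equations $L_k=1$ have the unique solution

$$y_k=\frac1{D_0}\prod_{i=1}^{k-1}\frac{\nu_i-\mu_i}{D_i}.\tag{3.3}$$

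For an admissible chain, (3.3) is nonnegative and nonincreasing, so it is feasible in (2.5). By Theorem 2.3, $g(X)$ is at most the right side of (3.2).

Conversely, choose $S,\Omega$ attaining the minimum in Theorem 2.3, and an optimal vertex $\varrho$ of (2.5). Let $y_1>\dots>y_m$ be its distinct positive values, and put $A_k=\{j_i:\varrho_i\ge y_k\}$. Small changes of $y$ preserve the order constraints. Since $\varrho$ is a vertex, the $m$ constraints $L_k\ge1$ must therefore all be tight and linearly independent. Hence every $D_k$ is positive and (3.3) holds. The inequalities $y_1>\dots>y_m>0$ show that the chain is admissible. $\square$

The chains with $m=1$ and $\Omega\subseteq\operatorname{sp}(A_1)$ contribute $|A_1|/|\Omega|$, and their minimum is the rank quotient. The other chains account for the difference between additive and submodular objectives.

For estimates it is convenient to work with (3.1) directly. By Theorem 2.3, any gain vector with $\varrho_1=1$ satisfies

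$$\Phi_t\ge\Phi_0\ \text{ for all }t\quad\Longrightarrow\quad g(X)\le\frac1{|\Omega|}\sum_i\varrho_i.\tag{3.4}$$

Lower bounds come from weak duality. Put $F_t=S^t\cup(\Omega\cap\operatorname{sp}(S^t))$, so that $|F_t|=\sum_{i\le t}b_i+|\Omega|-a_t$.

**Lemma 3.2.** *Let $S$ be a greedy sequence for $Z$. Suppose that $\pi_0\ge\dots\ge\pi_l\ge0$ and*

$$|\Omega|(\pi_0-\pi_t)+\sum_{i=1}^tb_i(\pi_i-\pi_t)+|F_t|\pi_t\le t,\qquad 1\le t\le l.\tag{3.5}$$

*Then $Z^G\ge\pi_0Z(\Omega)$.*

**Proof.** Put $\pi_{l+1}=0$. By Lemma 2.1,

$$\pi_0Z(\Omega)\le\sum_{i=0}^l(\pi_i-\pi_{i+1})\Phi_i=\pi_0\Phi_0+\sum_{i=1}^l\pi_i(\Phi_i-\Phi_{i-1}).$$

The right side is linear in $\varrho$. By (3.1), its value at the vector of $t$ ones followed by zeros is the left side of (3.5). Every gain vector is a nonnegative combination of these vectors, so the right side is at most $\sum_i\varrho_i$. $\square$

## 4. Bounds in terms of the density and the defect of the matroid

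In this section and the next, $X$ is a matroid of rank $K\ge2$, and $\theta=1-1/K$. The parameters $d$, $d_0$ and $\delta$ are those of (1.6).

**Theorem 4.1.** *If $\delta\le K/4$, then $g(X)\ge\min\{1/d_0,\ 1-\theta^{K-3\delta}\}$.*

**Proof.** Call the minimum $\lambda$. Let $S$ be a greedy sequence and $\Omega$ an optimal base. We verify (3.5) for

$$\pi_t=\lambda\quad(t\le2\delta),\qquad \pi_t=\bigl(1-(1-\lambda)\theta^{-(t-2\delta)}\bigr)^+\quad(t>2\delta).$$

The set $F_t$ has rank $t$. For $t\le2\delta\le K/2$, the left side of (3.5) is $\lambda|F_t|\le\lambda d_0t\le t$.

Now let $t>2\delta$. For $i>2\delta$ we have $1-\pi_{i-1}\ge\theta(1-\pi_i)$, that is, $K(\pi_{i-1}-\pi_i)\le1-\pi_i$. If $t\ge K-\delta$, then $\pi_t=0$ by the choice of $\lambda$. If $t<K-\delta$, then $|F_t|\le t+\delta$ by the definition of $\delta$. In both cases $|F_t|\pi_t\le(t+\delta)\pi_t$. Hence the left side of (3.5) is at most

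$$\sum_{i=2\delta+1}^t(1-\pi_i)+\sum_{i=1}^t\pi_i+\delta\pi_t\ \le\ t-\delta(2-3\lambda).$$

This is at most $t$ if $\delta=0$. If $\delta\ge1$, the same holds because $\lambda\le1-\theta^{K-1}<1-1/e<\frac23$. $\square$

For upper bounds we use two theorems of Edmonds [4], [5]. A set $T$ is a union of $M$ independent sets if and only if $|U|\le Mr(U)$ for all $U\subseteq T$. It contains $M$ disjoint bases of itself if and only if $|T-U|\ge M(r(T)-r(U))$ for all $U\subseteq T$.

Call a nonempty set $T$ *balanced* if $|U|/r(U)\le|T|/r(T)$ for all nonempty $U\subseteq T$. Sets attaining $d$ or $d_0$ are balanced. By the second theorem, a balanced set has $\lfloor|T|/r(T)\rfloor$ disjoint bases.

**Lemma 4.2.** *Let $T$ be a balanced set of rank $r$, and put $u=\min\{|T|/r,2\}-1$.*

(a) *If $r\le K/2$, then $g(X)\le1/(1+u)$.*

(b) *If $r\ge2$, then $g(X)\le1-u(1-1/r)^{ur}$.*

(c) *If $r\ge K/2$ and $u=1$, then $g(X)\le1-\frac rK\theta^{2r-K}$.*

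**Proof.** If $|T|\ge2r$, then $T$ has two disjoint bases. Otherwise it is a union of two independent sets, and hence of two of its bases. In either case it has bases $A,B$ with $|A-B|=ur$.

(a) Extend $B$ by $ur$ elements to an independent set $\Omega$. The new elements lie outside $\operatorname{sp}(B)=\operatorname{sp}(A)$. The chain $\emptyset\subset A$ has $\mu_1=\nu_1=ur$ and $D_0=r+ur$. Apply Theorem 3.1.

(b) Take $\Omega=B$, and let $S$ begin with $A-B$ followed by $A\cap B$. Put $\varrho_t=(1-1/r)^{\min\{t-1,ur\}}$ for $t\le r$, and $\varrho_t=0$ afterwards. We have $b_t=1$ for $t\le ur$, $a_t\le r$ for all $t$, and $a_t=0$ for $t\ge r$. So all the differences in (3.1) are nonnegative. Summing the gains in (3.4) gives the bound.

(c) Extend $B$ to a base $\Omega$ of $X$. It is disjoint from $A$. Let $S$ begin with $A$, and put $\varrho_t=\theta^{\min\{t-1,2r-K\}}$ for $t\le r$ and $\varrho_t=0$ afterwards. The differences in (3.1) are nonnegative for $t\le2r-K$. The next $K-r$ steps have constant gain and contribute $(K-r)\varrho_r$ through the terms $b_t\varrho_t$. This offsets the final decrease $a_r\varrho_r$, because $a_r=K-r$. So (3.4) applies, and the gains sum to $K-r\theta^{2r-K}$. $\square$

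The gains in (c) are those found in [2] for (1.5). Lemma 2.2 realizes them on every matroid that contains such a set $T$.

**Theorem 4.3.** *We have $g(X)=\frac12$ if and only if $d_0\ge2$.*

**Proof.** If $d_0\ge2$, use Lemma 4.2(a) and Corollary 2.5. Conversely, suppose that $\varrho$ is feasible in (2.5) and $\sum_i\varrho_i=\frac12$. By (2.6) and $|F_t|\le2t$,

$$1\le\sum_t(\varrho_t-\varrho_{t+1})|F_t|\le2\sum_i\varrho_i=1.$$

So $|F_t|=2t$ whenever $\varrho_t>\varrho_{t+1}$. For the first such $t$ we have $t\varrho_1\le\frac12$, while $K\varrho_1\ge\Phi_0\ge1$. Thus $F_t$ has $2t$ elements and rank $t\le K/2$. $\square$

**Corollary 4.4.** *The forests of any connected loopless graph with $K+1\ge3$ vertices and at least $4K$ edges have greedy ratio exactly $\frac12$.*

**Proof.** A random set of $s=\lfloor K/2\rfloor+1$ vertices induces on average at least $4s(s-1)/(K+1)\ge2(s-1)$ edges. These edges have rank at most $s-1\le K/2$. $\square$

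The other bound in (1.3) also has a converse.

**Theorem 4.5.** *If $X$ has two disjoint bases, then $g(X)\le1-\theta^K$, with equality if and only if $X$ is uniform.*

**Proof.** The inequality is Lemma 4.2(c) for the union of the two bases. A uniform matroid has $\delta=0$ and $d_0=1$, so Theorem 4.1 gives equality.

Assume equality, and let $S,\Omega$ be disjoint bases. Suppose that $(S-\{j\})\cup\{\omega\}$ is dependent for some $j\in S$ and $\omega\in\Omega$. Order $S$ with $j$ last, so that $a_{K-1}\le K-1$. Then (3.4) applies to

$$\varrho_t=\theta^{t-1}\quad(t<K),\qquad \varrho_K=\frac{K-2}{K-1}\varrho_{K-1},$$

and gives $g(X)<1-\theta^K$, a contradiction. Hence every exchange of one element between disjoint bases yields two bases.

It follows that, if $U$ is a union of two disjoint bases, all its $K$-subsets are bases. Let $x\notin U$ and $y\in U$. The set $U'=(U-\{y\})\cup\{x\}$ is spanning, so it contains a base through $x$. Its other $K$ elements lie in $U$ and form a second base. Thus $U'$ is again a union of two disjoint bases. Repeating this, we reach every $2K$-subset of $N$, so every $K$-subset is a base. $\square$

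## 5. The matroids on which the greedy algorithm is best possible

We consider randomized algorithms that know $X$, learn $Z$ by asking for its values, and return an independent set. The *guarantee* of such an algorithm on $X$ is the infimum over $Z$ of its expected value divided by $Z^*$. Let $\beta_\kappa(X)$ be the supremum of the guarantees of algorithms that ask for at most $n^\kappa$ values, with no other limit on computation.

The greedy algorithm is *asymptotically best possible* on a sequence of matroids if

$$\limsup\bigl(\beta_\kappa(X)-g(X)\bigr)\le0\qquad\text{for every fixed }\kappa.$$

We suppress the index of the sequence. The first lemma is known.

**Lemma 5.1** [1], [7]. *For fixed $\varepsilon>0$, the guarantee $1-1/e-\varepsilon$ can be achieved on every matroid in randomized polynomial time. For fixed $\bar d>1$, so can $1-(1-1/\bar d)^{\bar d}-\varepsilon$ on every matroid with $d\le\bar d$.*

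**Proof.** The first statement is proved in [1]. The second is the density bound of Feldman, Naor and Schwartz [7], written out for uniform matroids in [8]. We recall why it applies here.

Let $P$ be the matroid polytope and put $\psi(y)=1-e^{-\sigma y}$. The measured continuous greedy algorithm of [7], run for time $\sigma$, returns a point $x$ at which the multilinear extension of $Z$ is at least $(1-e^{-\sigma})Z^*$. Moreover $x_j\le\psi(y_j)$ for all $j$, for some $y\in P$. Both statements hold up to arbitrarily small discretization errors, which a slight scaling of $x$ absorbs.

Take $\sigma=-\bar d\ln(1-1/\bar d)$, so that $\psi(1/\bar d)=1/\bar d$. By concavity, $\psi(y_j)\le\gamma y_j+(1-\gamma)/\bar d$, where $\gamma=\psi'(1/\bar d)\in(0,1)$. The constant vector $1/\bar d$ lies in $P$, so $x\in P$. Pipage rounding [1] completes the algorithm. $\square$

**Lemma 5.2.** *If $K\to\infty$, $n/K\to\infty$ and $\delta/K\to0$, then $\limsup\beta_\kappa(X)\le1-1/e$ for every $\kappa$.*

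This adapts the argument of Nemhauser and Wolsey [13] for uniform matroids. The proof is in the appendix.

**Lemma 5.3.** *If $K\to\infty$ and $d\to d^*\in(1,\infty)$, then $\limsup g(X)<1-(1-1/d^*)^{d^*}$.*

**Proof.** Let $T$ attain $d$, with $r$ and $u$ as in Lemma 4.2. If $r\le K/2$, part (a) gives $g(X)\le1-u/(1+u)\le1-ue^{-u}$. If $r>K/2$, part (b) gives $g(X)\le1-ue^{-u}+o(1)$. It remains to show that

$$(1-1/d^*)^{d^*}<ve^{-v},\qquad\text{where }v=\min\{d^*,2\}-1.$$

For $d^*\ge2$ the right side is $1/e$, and the inequality is standard. For $d^*=1+v<2$ it is equivalent to $(1+v)\ln(1+v)-v\ln v>v$. This holds because $(1+v)\ln(1+v)>v$ and $\ln v<0$. $\square$

**Lemma 5.4.** *If $K\to\infty$, $d\to\infty$ and $\liminf g(X)\ge1-1/e$, then* (1.7) *holds.*

**Proof.** Lemma 4.2(a) gives $g(X)\le1/\min\{d_0,2\}$. Hence $\limsup d_0\le e/(e-1)$, and we may assume that $d_0<2\le d$.

Let $T$ attain $d$, and let $r$ be its rank. Then $r>K/2$, so $n/K\ge d/2\to\infty$. If $r/K\to\lambda<1$ along a subsequence, Lemma 4.2(c) gives $g(X)\le1-\lambda e^{1-2\lambda}+o(1)$ there. This is impossible, since $\lambda e^{1-2\lambda}$ decreases strictly to $1/e$ on $[\frac12,1]$. Therefore $r/K\to1$.

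Suppose now that $\delta\ge\varepsilon K$ along a subsequence, where $0<\varepsilon\le\frac12$. We claim that there are disjoint independent sets $A,B$ with

$$B\subseteq\operatorname{sp}(A),\qquad |A|\le(1-\varepsilon)K,\qquad |B|\ge\varepsilon K.\tag{5.1}$$

Take $F$ with $|F|-r(F)\ge\varepsilon K$ and $r(F)\le(1-\varepsilon)K$. If $F$ is a union of two independent sets, extend one of them to a base $A$ of $F$ and put $B=F-A$. Otherwise $F$ contains a balanced set of density greater than $2$. Its rank exceeds $K/2$ because $d_0<2$, and two of its disjoint bases satisfy (5.1). This proves the claim.

Next we extend $A$ and $B$ to nearly disjoint bases of $X$. The set $T$ has $M=\lfloor d\rfloor$ disjoint bases. Two of them, $T_1$ and $T_2$, together contain at most $4K/M$ elements of $A\cup B$. Extend $A$ to a base of $A\cup T_1$, and then by at most $K-r$ further elements to a base $S$ of $X$. Extend $B$ in the same way, using $T_2$, to a base $\Omega$. Then

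$$|S\cap\Omega|\le4K/M+2(K-r)=o(K).$$

Order $S$ with $A$ first. By (5.1) we have $a_t\le\bar a_t$, where $\bar a_t=K$ for $t<(1-\varepsilon)K$ and $\bar a_t=(1-\varepsilon)K$ afterwards. Put $\varrho_1=1$ and $\varrho_{t+1}=\varrho_t(1-b_t/\bar a_t)$ for $t<K$. All the differences in (3.1) are nonnegative, and

$$\varrho_t\le\exp\Bigl(-\sum_{i<t}\frac1{\bar a_i}+\frac{2|S\cap\Omega|}K\Bigr).$$

By (3.4),

$$g(X)\le\int_0^1\exp\Bigl(-x-\frac{\varepsilon}{1-\varepsilon}(x-1+\varepsilon)^+\Bigr)\,dx+o(1).$$

The integral is strictly less than $1-1/e$, a contradiction. Hence $\delta/K\to0$. $\square$

**Theorem 5.5.** *Consider a sequence of loopless matroids with $K\to\infty$ whose densities converge in $[1,\infty]$. The greedy algorithm is asymptotically best possible on this sequence if and only if one of the following holds:*

(i) $d\to1$;

(ii) $n/K\to\infty$, $\ \delta/K\to0$ *and* $\limsup d_0\le e/(e-1)$.

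*We have $g(X)\to1$ in case* (i) *and $g(X)\to1-1/e$ in case* (ii). *In every other case, a randomized polynomial-time algorithm has a guarantee that exceeds $g(X)$ by a positive constant along a subsequence.*

**Proof.** In case (i), Corollary 2.5 gives $g(X)\ge1/d\to1$.

In case (ii), Theorem 4.1 gives $\liminf g(X)\ge1-1/e$, and Lemma 5.2 gives $\limsup\beta_\kappa(X)\le1-1/e$ for every $\kappa$. So the greedy algorithm is asymptotically best possible. Since $g\le\beta_2$, we also get $g(X)\to1-1/e$.

Suppose that neither condition holds. If the limit $d^*$ of the densities is finite, combine Lemma 5.3 with Lemma 5.1, taking $\bar d$ slightly larger than $d^*$. If it is infinite, Lemma 5.4 gives $\liminf g(X)<1-1/e$, and the first algorithm of Lemma 5.1 applies. $\square$

The assumption that the densities converge only prevents a sequence from alternating between the two kinds. Every sequence has a subsequence that satisfies it.

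**Remark 5.6.** A smaller girth can go with a larger greedy ratio. Let $n=K^2$, and let $X$ consist of the sets of at most $K$ elements that contain at most $h$ members of a fixed set of $h'>h$ elements. For large $K$, the girth is $h+1$, $\delta=h'-h$ and $d_0=h'/h$.

For $(h,h')=(2,3)$, condition (ii) holds, so the greedy algorithm is asymptotically best possible although the girth is $3$. For $(h,h')=(3,5)$ the girth is $4$, but Theorem 4.1 and Lemma 4.2(a) give $g(X)=\frac35$ for all large $K$.

**Corollary 5.7.** *Fix a prime power $q$. Let $X$ be the column matroid of a uniformly random $K\times n$ matrix over $GF(q)$, where $K\to\infty$, $n/K\to\infty$ and $\log n=o(K)$. With probability tending to $1$, $X$ is loopless of rank $K$ and, for each fixed $\kappa\ge2$, both $g(X)$ and $\beta_\kappa(X)$ equal $1-1/e+o(1)$. The girth of $X$ is $o(K)$.*

**Proof.** A loop occurs with probability at most $nq^{-K}$, and the rank is less than $K$ with probability at most $q^{K-n}$.

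If a set of rank $t$ has at least $t+s$ elements, then some $s$ columns lie in the span of $t$ others. This has probability at most

$$n^{t+s}q^{-s(K-t)}.\tag{5.2}$$

For $1\le t\le K/2$ and $s=\lceil t/2\rceil$, (5.2) is at most $(n^3q^{-K/2})^s$. The sum over $t$ tends to zero, so $d_0\le\frac32$ with probability tending to $1$.

Next take $s=\lceil(2K\log_qn)^{1/2}\rceil=o(K)$. If $\delta\ge s$, some set of rank $t\le K-s$ has at least $t+s$ elements. By (5.2) this has probability at most $Kn^Kq^{-s^2}\le Kn^{-K}$. Since $\frac32<e/(e-1)$, Theorem 5.5(ii) applies.

Finally, suppose that all sets of $2k$ columns are independent, where $2k\le K$. Then the sums of $k$ distinct columns are all different, so $(n/K)^k\le\binom nk\le q^K$. Hence $k=o(K)$. $\square$

The conclusion of Corollary 5.7 holds for all objective functions at once, including those chosen after the matrix is known. On these matroids, (1.5) gives only $\frac12$.

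**Remark 5.8.** Theorem 2.3 holds for every curvature bound, but Theorems 3.1 and 5.5 concern $\alpha=1$. For $\alpha=0$ the greedy algorithm is optimal on all matroids. We have not obtained the classification for $0<\alpha<1$.

## Appendix. Proof of Lemma 5.2

Fix $0<\varepsilon<1/e$ and put $k=\lfloor\varepsilon K\rfloor$. For a $K$-subset $\Omega$ of $N$, not necessarily independent, define

$$z(T)=(|T\cap\Omega|-k)^+,\qquad s(T)=|T|-z(T),\qquad H(T)=1-\theta^{s(T)}\Bigl(1-\frac{z(T)}K\Bigr).$$

Both $s$ and $z$ are nondecreasing in $T$. Adding $j\notin T$ increases $H$ by $\theta^{s(T)}/K$ if $j\in\Omega$, and by $\theta^{s(T)}(1-z(T)/K)/K$ otherwise. So $H$ is nondecreasing and submodular, with increments at most $1/K$. The same is then true of $Z_\Omega=\min\{H,1-\varepsilon\}$.

We have $H(\Omega)=1-\theta^kk/K\ge1-\varepsilon$, and $\Omega$ contains an independent set of at least $K-\delta$ elements. The optimal value of $Z_\Omega$ is therefore at least $1-\varepsilon-\delta/K$.

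Let $Z_0(T)=\min\{1-\theta^{|T|},1-\varepsilon\}$. Since $1-z/K\le\theta^z$, we have $H(T)\ge1-\theta^{|T|}$, with equality when $z(T)=0$. Thus $Z_\Omega(T)\ne Z_0(T)$ requires both $|T|<K\ln(1/\varepsilon)$ and $|T\cap\Omega|>k$. For a fixed $T$ of that size and a uniformly random $\Omega$, the second event has probability at most

$$\binom{|T|}{k+1}\Bigl(\frac Kn\Bigr)^{k+1}\le\eta:=\Bigl(\frac{eK\ln(1/\varepsilon)}{\varepsilon n}\Bigr)^{\varepsilon K},$$

once $n/K$ is large. Eventually $\eta\le e^{-\varepsilon K}$ when $n\le K^2$, and $\eta\le n^{-\varepsilon K/3}$ when $n>K^2$. In both cases $(n^\kappa+1)\eta\to0$.

Fix the random choices of an algorithm and run it on $Z_0$, counting its output as one more query. With probability $1-o(1)$ over $\Omega$, the functions $Z_\Omega$ and $Z_0$ agree on all these queries. The algorithm then returns the same set on $Z_\Omega$, and this set has value at most $1-\theta^K$. Averaging over the random choices, we find an $\Omega$ for which the expected value is at most $1-\theta^K+o(1)$. Hence

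$$\limsup\beta_\kappa(X)\le\frac{1-1/e}{1-\varepsilon}.$$

Letting $\varepsilon\to0$ proves the lemma. $\square$
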